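# The price of a spurious feature: sharp out-of-distribution rates for deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks rely on spurious features even when other features determine the label. Nagarajan, Andreassen and Neyshabur traced this behavior, for linear classifiers, to a geometric and a statistical skew in the data. We determine the resulting test error, up to logarithmic factors, for ReLU networks of any fixed depth and unrestricted width. A spurious feature that is wrong on a small fraction $q$ of the data reduces the effective sample size from $n$ to $qn$. For example, on $d$-dimensional Gaussian inputs labeled by a fixed ReLU network, the max-margin network has out-of-distribution error $\tilde\Theta((d/qn)^{1/3})$, against $\tilde O((d/n)^{1/3})$ when the feature is removed. We also prove that norms grow with the sample size, which the earlier theory assumed. We extend the error law to weight decay and to gradient flow on two-layer leaky ReLU networks. Finally, no learner that sees only pooled data can improve this rate in the worst case, whereas domain labels can.

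## 1 Introduction

A deployed classifier often fails because it has learned a feature that was correlated with the label by accident. The usual example is a model that tells cows from camels by the color of the ground (Beery et al., 2018). Empirical risk minimization (ERM) does this even when the animal's shape determines the label, so that the background adds no information.

Nagarajan, Andreassen and Neyshabur (2021), henceforth NAN, isolated this puzzle in a class of *easy-to-learn* tasks and found two mechanisms. Under a *geometric skew*, using the spurious feature and separately fitting its few exceptions takes less norm than ignoring it. Under a *statistical skew*, the feature is absorbed early in training and discarded very slowly.

Their theorems concern linear classifiers, and they bound a weight rather than the out-of-distribution (OoD) error. The geometric argument also rests on an unexplained observation, that the norm needed to fit a dataset grows with its size. For neural networks the evidence is experimental. NAN close by asking whether a single approach can remove all the failure modes.

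We give a quantitative theory for deep networks. Suppose that the invariant features are standard Gaussian in $\mathbb R^d$ and are labeled by a fixed ReLU network. Add one spurious bit that disagrees with the label with small probability $q$. For $n\ge d/q$ and up to powers of $\log(n/d)$, the max-margin network behaves as follows.

| | Norm | In-distribution error | OoD error |
|---|---|---|---|
| Bit removed | $(n/d)^{1/3}$ | at most $(d/n)^{1/3}$ | at most $(d/n)^{1/3}$ |
| Bit present | $(qn/d)^{1/3}$ | $q\,(d/qn)^{1/3}$ | $(d/qn)^{1/3}$ |

One redundant bit therefore multiplies the sample size needed for OoD accuracy by at least about $1/q$. This happens although majority and minority examples are equally informative about the invariant rule.

**Our contributions.**

1. We characterize the growth of norms with the sample size. We show that any interpolating network, however trained, fails OoD if its norm is well below what an invariant network needs (Theorem 1).
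2. We prove the law above for every fixed depth and a general family of tasks (Theorem 2). The lower bound allows high-dimensional spurious features. For linear targets in sufficiently high dimension, gradient flow on two-layer leaky ReLU networks of any width obeys the same law (Theorem 3).
3. We determine the error of norm-constrained logistic ERM. The two skews appear as two terms of one formula (Theorem 4).
4. We prove a matching lower bound for every learner that sees only pooled data (Theorem 5). In this sense the unified solution does not exist without side information.

Theorems 2 and 4 concern approximate global optimizers. We do not claim that gradient descent finds these in deep networks.

## 2 Related work

**Understanding failure of ERM.** The comparison between an invariant classifier and one that uses a shortcut and memorizes the minority comes from Sagawa et al. (2020) and NAN, and our proofs build on it. For linear classifiers, Puli et al. (2023) show that max-margin prefers a shortcut to a perfect feature. Chaudhuri et al. (2023) analyze group imbalance through extreme value theory. Wald et al. (2023) show that interpolation can preclude invariance in overparameterized Gaussian mixtures. Bombari and Mondelli (2024) treat random features and tangent kernels.

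The closest result for nonlinear networks is by LaBonte and Muthukumar (2026). They prove that online SGD on a two-layer network still follows a strong shortcut at the time when it would otherwise have learned XOR. We know of no earlier matching upper and lower bounds on the OoD learning curve of deep networks.

**Limits of OoD algorithms.** Gulrajani and Lopez-Paz (2021) found ERM hard to beat in practice. Chatterji et al. (2022) prove minimax bounds governed by the minority sample size, for one-dimensional Lipschitz problems with label shift or little overlap between groups. In our tasks, the groups share both the invariant distribution and the labeling rule. The obstacle is only that the learner does not know which feature to ignore.

**Norms and memorization.** Growth of norms with the sample size was observed by Neyshabur et al. (2017) and Nagarajan and Kolter (2019). Our Lemma 3 is a variant of the small-weight memorization theorem of Bubeck et al. (2020). We need exact interpolation, with logarithms that depend only on $n/d$. We borrow their Hadamard-power estimate and their idea of turning a large gradient into a well-correlated neuron. We combine these with the dual certificate of Candès and Tao (2005) and a Fourier representation as in Barron (1993).

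Lemma 2 is a fast-rate margin bound in the style of Srebro et al. (2010), proved by a method of Alon et al. (2021). Isoperimetry was used to constrain Lipschitz interpolators by Bubeck and Sellke (2021).

## 3 Easy-to-learn tasks for deep networks

**Notations.** Inputs are $x=(x_{\rm inv},x_{\rm sp})$ and labels are $y=\pm1$. The learner receives $n$ independent samples from $P_{\rm tr}$. Fix a depth $L\ge2$ and a constant $K$, large enough in terms of $L$. Constants $c,C>0$ depend only on $L$, $K$ and the parameters $\alpha,\kappa$ introduced below. Throughout,
$$d\le n\le e^{cd},\qquad \Lambda=\log(en/d),$$
where $d$ is the scale of $\|x\|^2$. We write $X\lesssim Y$ for $X\le C\Lambda^CY$, and $X\approx Y$ if also $Y\lesssim X$. *With high probability* means with probability at least $1-Ce^{-cd}$.

**Networks.** A network is a function
$$F(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\bar x)),\qquad \bar x=(x,\sqrt d),$$
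where $\sigma$ is the ReLU and the widths are arbitrary. The last coordinate of $\bar x$ supplies biases. The norm $\|F\|$ is the infimum of $\prod_l\|W_l\|_{\rm Frob}$ over representations of $F$. Equivalently, it is the infimum of $(\|\theta\|_2^2/L)^{L/2}$ over parameter vectors $\theta$, so it is the quantity that weight decay controls.

A network is *invariant* if it depends only on $x_{\rm inv}$. It is an *interpolator* if $y_iF(x_i)\ge1$ on every training point. A *max-margin network* is any interpolator whose norm is at most twice the infimum over interpolators.

### 3.1 Constraints on the tasks

All tasks below satisfy three constraints. The first two come from NAN.

**Constraint 1 (The invariant features determine the label).** The label $y$ is a function of $x_{\rm inv}$.

**Constraint 2 (Conditional independence).** Given $y$, the vector $x_{\rm sp}$ is drawn from a law $\nu_y$, independently of $x_{\rm inv}$. Moreover $\|x_{\rm sp}\|^2\le Kd$.

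The test distribution $P_{\rm te}$ keeps the law of $(x_{\rm inv},y)$ and exchanges $\nu_{+1}$ with $\nu_{-1}$. We write ${\rm err}_{\rm tr}(F)$ and ${\rm err}_{\rm te}(F)$ for the probability of $yF(x)<0$ under the two distributions.

**Constraint 3 (High-dimensional inputs).** We have $\|x_{\rm inv}\|^2\le Kd$ except with probability $e^{-d/K}$. For some $D\ge d$, the vector $x_{\rm inv}$ contains a block $z\in\mathbb R^D$ of independent centered coordinates, each with variance $d/D$ and sub-Gaussian norm at most $K\sqrt{d/D}$.

The remaining coordinates are arbitrary, and the label may depend on $z$. The basic example is $x_{\rm inv}=z\sim N(0,I_d)$. Since $\|F\|$ is rotation invariant, an unknown rotation of $x$ changes nothing.

### 3.2 The two parameters of a task

**Definition 1.** A *$q$-shortcut* is a network $g(x_{\rm sp})$ with $\|g\|\le K$ and $|g|\le1$ almost surely, such that $\nu_y(yg\ne1)\le q$ for both labels.

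NAN's *two-valued* feature equals $yB$ with probability $1-q$ and $-yB$ otherwise. We take $B\ge1$ and $q\le1/2$, so that $g=x_{\rm sp}/B$ is a $q$-shortcut.

For another example, take $k\le d$ independent bits, each equal to $y$ with probability $p>1/2$. Divide their sum by $(p-\frac12)k$ and clip it to $[-1,1]$. By Hoeffding's inequality, this is a $q$-shortcut for $q=\exp(-(p-\frac12)^2k/2)$, once that number is at most $1/2$.

We measure the difficulty of the invariant problem by
$$A(R)=\inf\{\Pr[yf(x_{\rm inv})<1]:\ f\text{ invariant},\ \|f\|\le R\}.$$

**Definition 2.** A task has *exponent* $\alpha>0$ if the following hold for all $R\ge1$.

- **(E1)** Some invariant network $h_R$ has $\|h_R\|\le KR$, $yh_R\ge0$ almost surely, and $\Pr[yh_R<1]\le KR^{-\alpha}$.
- **(E2)** $A(R)\ge R^{-\alpha}/K$.

Informally, a fraction $R^{-\alpha}$ of the data lies within distance $1/R$ of the decision boundary.

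**Proposition 1.** *Let $x_{\rm inv}$ be Gaussian with covariance at most $I$, and let $y=\operatorname{sign}h^\star(x_{\rm inv})$. Suppose that $\|h^\star\|\le K$, that $\Pr[|h^\star|\le t]\le Kt$ for all $t>0$, and that each label has probability at least $2/K$. Then the task has exponent $1$.*

This covers every fixed ReLU network of depth at most $L$ that acts on finitely many standard Gaussian coordinates, takes both signs, and vanishes only on a null set. Such a network has finitely many affine pieces, so the hypotheses hold with $K$ independent of $d$.

## 4 Geometric skews in deep networks

Three lemmas drive the analysis. Write $M(F)=P_{\rm tr}[yF(x)<1/2]$. The first lemma says that a network which is more confident in distribution than any invariant network of comparable norm must make errors out of distribution.

**Lemma 1.** *Every network satisfies ${\rm err}_{\rm te}(F)+M(F)\ge A(C\|F\|)$.*

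The other two say that norm $R$ is worth about $R^2d$ memorized examples.

**Lemma 2.** *With high probability, every network satisfies*
$$M(F)\le \frac8n\,\#\{i:y_iF(x_i)<1\}+C\Lambda^2(1+\|F\|)^2\frac dn .$$

**Lemma 3.** *With high probability, for every $r\in\mathbb R^n$ some invariant network $f$ has $f(x_i)=r_i$ for all $i$ and $\|f\|\le C\Lambda^2\|r\|_2/\sqrt d$.*

These lemmas first explain why norms increase. Define the population quantity
$$J_n=\inf_{R\ge1}\Big\{R+\sqrt{nA(R)/d}\Big\}.$$
It is the cost of learning a rule of norm $R$ and memorizing the examples that the rule misses.

**Theorem 1 (Norm growth and norm gaps).** *With high probability, the following hold.*

*(a) Every invariant interpolator $f$ has $1+\|f\|\ge cJ_n/\Lambda$. Some invariant interpolator of depth $L+1$ has norm at most $C\Lambda^2J_n$.*

*(b) Every interpolator $F$ satisfies*
$${\rm err}_{\rm tr}(F)\le C\Lambda^2(1+\|F\|)^2\frac dn,\qquad {\rm err}_{\rm te}(F)\ge\Big(cJ_n^2-C\Lambda^2(1+\|F\|)^2\Big)\frac dn .$$

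Part (a) confirms NAN's suspicion that rare hard examples cause the growth of norms. For a task of exponent $\alpha$, the quantity $J_n$ is of order $(n/d)^{1/(\alpha+2)}$.

Part (b) needs neither Definition 1 nor Definition 2, and it holds for any training algorithm. Once $1+\|F\|\le cJ_n/\Lambda$, the OoD error exceeds the in-distribution error by at least the square of the norm ratio, up to logarithms.

A shortcut always creates such a gap. Consider $2h_R+g$. It has margin at least $1$ unless the shortcut fails and the example is also hard. Only about $qnR^{-\alpha}$ examples remain, and memorizing them costs about $\sqrt{qnR^{-\alpha}/d}$. Balancing this cost against $R$ gives
$$R_*=\Big(\frac{qn}d\Big)^{1/(\alpha+2)},\qquad \varepsilon_*=R_*^{-\alpha}=\Big(\frac d{qn}\Big)^{\alpha/(\alpha+2)} .$$

**Theorem 2 (The $qn$ law).** *Assume (E1) and a $q$-shortcut with $q\ge d/n$. With high probability, every max-margin network $F$ satisfies the following.*

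*(a) $\|F\|\le C\Lambda^2R_*$ and ${\rm err}_{\rm tr}(F)\le C\Lambda^6q\varepsilon_*$.*

*(b) If (E2) holds and $q\le c\Lambda^{-8-4\alpha}$, then ${\rm err}_{\rm te}(F)\ge c\Lambda^{-2\alpha}\varepsilon_*$.*

*(c) For the two-valued feature, ${\rm err}_{\rm te}(F)\le C\Lambda^6\varepsilon_*$. If the hypotheses of (b) also hold, then*
$$1+\|F\|\approx R_*,\qquad {\rm err}_{\rm tr}(F)\approx q\varepsilon_*,\qquad {\rm err}_{\rm te}(F)\approx\varepsilon_* .$$

If the spurious feature is deleted, part (a) applies with $g=0$ and $q=1$. The OoD error is then $\lesssim(d/n)^{\alpha/(\alpha+2)}$.

The condition in (b) involves the dimension only through $n/d$. For a fixed small $q$, it allows all $n$ between $d/q$ and $d\exp(q^{-c})$. For $k$ weakly correlated bits, the lost factor $1/q$ is exponential in $k$.

Below $n\approx d/q$, the failure can be total.

**Corollary 1.** *Take a task from Proposition 1 with a two-valued feature. For each $\eta>0$ there is $H=H(\eta,L,K)$ with the following property. If $B\ge H$ and $Hd\le n\le d/(Hq\Lambda^4)$, then with probability at least $1-Ce^{-cd}-e^{-d/(H\Lambda^4)}$, every max-margin network has ${\rm err}_{\rm te}\ge1-\eta$.*

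**Gradient flow.** We next train both layers of $F_\theta(x)=\sum_jb_j\phi(w_j\cdot\bar x)$, where $\phi(u)=\max(u,\kappa u)$ and $0<\kappa\le1$. The width is arbitrary. Gradient flow is understood in Clarke's sense, on the average exponential loss.

**Theorem 3.** *In the setting of Theorem 2 with $L=2$, suppose that $h_R$ and $g$ are affine and that $D\ge C\Lambda R_*^2d$. With high probability, every gradient flow whose loss falls below $1$ has the following property. For all sufficiently large $t$, the network $F_{\theta(t)}$ divided by its smallest training margin satisfies the conclusions of Theorem 2.*

The loss threshold $1$ is the loss of the zero network. Also $R_*^2d=q\varepsilon_*n$, so $D$ may be far smaller than $n$.

## 5 Statistical skews in deep networks

NAN's second mechanism acts before the max-margin limit is reached. We capture this regime through a norm budget. Let $\hat{\mathcal L}$ be the average logistic loss. Call $F$ *$\rho$-optimal* if $\|F\|\le\rho$ and $\hat{\mathcal L}(F)\le2\hat{\mathcal L}(F')$ whenever $\|F'\|\le\rho/2$. A global minimizer of $\hat{\mathcal L}+\lambda\|\theta\|_2^2$ is $\rho$-optimal for $\rho=(\|\theta\|_2^2/L)^{L/2}$.

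**Theorem 4 (Both skews).** *Under the hypotheses of Theorem 2(b), with high probability, for every $\rho\ge C\Lambda$ and every $\rho$-optimal $F$,*
$${\rm err}_{\rm te}(F)\ \gtrsim\ \rho^{-\alpha}+\varepsilon_*,\qquad {\rm err}_{\rm tr}(F)\ \lesssim\ q\,(\rho^{-\alpha}+\varepsilon_*).$$
*For the two-valued feature, both relations hold with $\approx$.*

The term $\rho^{-\alpha}$ is the statistical skew. It shrinks as the norm is allowed to grow. For $\alpha=1$ it is the analogue of NAN's $1/\log t$, since their weights have norm of order $\log t$. The term $\varepsilon_*$ is the geometric skew, which remains however large the budget is.

Across this whole range, the OoD error is about $1/q$ times the in-distribution error. For the two-valued feature, no classifier can have a larger ratio than $1/q$.

## 6 No unified solution from pooled data

One might hope that a different loss, architecture or group-inference step would recover the lost factor. The next theorem rules this out in the worst case.

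**Theorem 5.** *Let $0<\alpha\le1$, $d\ge C$ and $d/n\le q\le1/8$. There is a family of tasks, each satisfying (E1) and having a two-valued spurious feature, with the following property. Every learner that receives $n$ samples from $P_{\rm tr}$ has expected OoD error at least $c\varepsilon_*$ on some task in the family. This holds even though the spurious feature is one of two known coordinates.*

The learner may be randomized and computationally unbounded. By Theorem 2(c), the max-margin network is therefore minimax optimal, up to logarithms, over two-valued tasks satisfying (E1).

**What domain labels add.** Split a task in this family into two equally likely domains, in which the spurious feature is wrong at rates $q/2$ and $3q/2$. The pooled distribution is unchanged. The other candidate coordinate is wrong at rate $q$ in both domains, so comparing counts identifies the spurious coordinate with probability $1-Ce^{-cqn}$. Deleting it gives error $\lesssim(d/n)^{\alpha/(\alpha+2)}$. On these tasks, domain labels save a factor of about $1/q$ in sample size over every pooled learner.

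## 7 Conclusions and future work

In easy-to-learn tasks, a shortcut lets a network leave the hard examples of the majority group unlearned. The network then spends only the norm that $qn$ examples would require, and its OoD error is what that norm permits. In the worst case, avoiding this loss requires information beyond the pooled sample.

We have not optimized the logarithms or the dependence on depth, and our lower bound for max-margin networks requires $q$ to be small. Without a spurious feature we prove only an upper bound on the error, so the true gap may be larger. The main open problems are to control the norm reached by gradient descent in deep networks, where Theorem 1 would then apply directly, and to allow nonlinear mixing of the two kinds of features.

## A Proofs

### A.1 Preliminaries, Proposition 1 and Lemma 1

We use four elementary facts.

- We have $\|F+F'\|\le C(\|F\|+\|F'\|)$. To see this, rescale each network so that its layers have equal norms, and place the two side by side.
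- A function $\sum_jb_j\sigma(w_j\cdot\bar x)$ has norm at most $C\sum_j|b_j|\|w_j\|$. Extra layers are filled using $u=\sigma(u)-\sigma(-u)$.
- A network $F$ is $\|F\|$-Lipschitz. Freezing $x_{\rm sp}$ at a value of squared norm at most $Kd$ gives an invariant network of norm at most $C\|F\|$. The frozen value is absorbed into the column of $W_1$ that multiplies $\sqrt d$.
- A binomial variable of mean $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$.

**Proof of Proposition 1.** For (E1), take $h_R=Rh^\star$. For (E2), let $\|f\|\le R$ and $\epsilon=\Pr[yf<1]$. We may assume $\epsilon\le1/K$. Write $x_{\rm inv}$ as a $1$-Lipschitz affine image of a standard Gaussian, and let $u$ be $f$ clipped to $[-1,1]$, viewed as a function of that Gaussian.

The function $u$ takes each of the values $\pm1$ with probability at least $1/K$. Hence $\mathbb E|u-\mathbb Eu|\ge2/K$. The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) gives
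$$\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\;\mathbb E\|\nabla u\|\le2R\Pr[|f|<1]\le2R\epsilon .$$
Thus $\epsilon\ge1/(KR)$. ∎

**Proof of Lemma 1.** Draw $\xi_{+1}\sim\nu_{+1}$ and $\xi_{-1}\sim\nu_{-1}$, independently of $(x_{\rm inv},y)$. For each draw,
$$f(x_{\rm inv})=2F(x_{\rm inv},\xi_{+1})+2F(x_{\rm inv},\xi_{-1})$$
is an invariant network of norm at most $C\|F\|$. If $yf<1$, then $yF(x_{\rm inv},\xi_y)<1/2$ or $yF(x_{\rm inv},\xi_{-y})<0$. By Constraint 2, these two events have probabilities $M(F)$ and ${\rm err}_{\rm te}(F)$. Averaging over the draw proves the lemma. ∎

### A.2 Proof of Lemma 2

Fix $R\ge1$. To each $F$ with $\|F\|\le R$, associate a partial function $\pi_F$ on labeled points. It equals $0$ if $\|x_{\rm inv}\|^2>Kd$. Otherwise it equals $1$ if $yF<1/2$, equals $0$ if $yF\ge1$, and is undefined in between. A set is *shattered* if every binary pattern on it is realized by some $\pi_F$.

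Theorem 1 of Golowich et al. (2018) gives, for independent random signs $\epsilon_i$,
$$\mathbb E\sup_{\|F\|\le R}\sum_{i\le k}\epsilon_iF(x_i)\le CR\Big(\sum_{i\le k}\|\bar x_i\|^2\Big)^{1/2}.$$
On a shattered set of size $k$, the left side is at least $k/4$ and each $\|\bar x_i\|^2$ is at most $Cd$. So shattered sets have size at most $v:=CR^2d$. Put $\delta=C'v\Lambda^2/n$ with $C'$ large. We may assume $\delta\le1$.

**Completing the partial functions.** We claim that on any $2n$ points there are at most $\exp(Cv\Lambda^2)$ binary vectors such that each $\pi_F$ agrees, wherever it is defined, with one of them. The argument is that of Alon et al. (2021).

For a subclass $\mathcal H$, let ${\rm sh}(\mathcal H)$ count the subsets it shatters. At a given point, let $\mathcal H_0$ and $\mathcal H_1$ be the members taking the values $0$ and $1$ there. Then
$${\rm sh}(\mathcal H)\ge{\rm sh}(\mathcal H_0)+{\rm sh}(\mathcal H_1),$$
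because a set shattered by both is still shattered by $\mathcal H$ after adding the point.

Start from the whole class and scan the points. At each point, guess a value $b$ that maximizes ${\rm sh}(\mathcal H_b)$. If $\pi_F$ equals $1-b$ there, output $1-b$ and replace $\mathcal H$ by $\mathcal H_{1-b}$. Otherwise output $b$.

Each correction at least halves ${\rm sh}(\mathcal H)$, so there are at most $k=\lceil v\log_2(2en/v)\rceil$ corrections. Their positions determine the output. The number of outputs is therefore at most $(2en/k)^k\le\exp(Cv\Lambda^2)$.

**Symmetrization.** Suppose that some $F$ has
$$p:=\Pr[\pi_F=1]>\tfrac8n\#\{i:y_iF(x_i)<1\}+\delta .$$
With conditional probability at least $1/2$, an independent second sample contains at least $pn/2$ points with $\pi_F=1$. The completion of $\pi_F$ then has $m\ge\delta n/2$ ones, and the second sample has at least $3m/5$ more ones than the first.

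Swap paired points at random. By Hoeffding's inequality, each fixed completion shows such an imbalance with probability at most $e^{-0.18m}\le e^{-0.09\delta n}$. For large $C'$, a union bound gives failure probability at most $2e^{-R^2d}$.

Finally, sum over $R=1,2,4,\dots$ and use $M(F)\le\Pr[\pi_F=1]+e^{-d/K}$ together with $e^{-d/K}\le d/n$. ∎

### A.3 Proof of Lemma 3

Let $s=\lfloor c_0D/\Lambda\rfloor$ for a small constant $c_0$, and let $\tau=\sqrt{d/s}$. We may assume that $d$ is large, so that $s\ge2$. Let $Z$ be the matrix with columns $z_1,\dots,z_n$.

We use Theorem 9.2 of Foucart and Rauhut (2013). It states that a $D\times n$ matrix of independent standardized sub-Gaussian entries, divided by $\sqrt D$, has restricted isometry constant at most $0.1$ at sparsity $k$ with probability $1-2e^{-cD}$, provided $D\ge Ck\log(en/k)$. Taking $k=\min(2s,n)$, we get with high probability
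$$0.9\,d\|a\|^2\le\|Za\|^2\le1.1\,d\|a\|^2\quad\text{for all $2s$-sparse }a\in\mathbb R^n .$$
The rest of the proof is deterministic. We first record three consequences.

**(P1)** For a unit vector $v$, any $s$ or fewer indices have $\sum_i(v\cdot z_i)^2\le1.1d$. Hence fewer than $s$ indices have $|v\cdot z_i|>2\tau$.

**(P2)** For disjointly supported $s$-sparse vectors $a,a'$, polarization gives $|Za\cdot Za'|\le0.1\,d\|a\|\|a'\|$.

**(P3)** If $r$ is supported on a set $T$ with $|T|\le s$, then some $v$ satisfies
$$\|v\|\le\frac{2\|r\|}{\sqrt d},\qquad v\cdot z_i=r_i\ \ (i\in T),\qquad |v\cdot z_i|\le\frac{\|r\|}{8\sqrt s}\ \ (i\notin T).$$

To prove (P3), it suffices by convex separation to show that every $a\in\mathbb R^n$ satisfies
$$\|a_T\|\le\frac{2\|Za\|}{\sqrt d}+\frac{\|a_{T^c}\|_1}{8\sqrt s}.$$
The worst case is when $T$ holds the $s$ largest coordinates of $a$ in absolute value (all of them if $s\ge n$). Split the others, in decreasing order, into blocks $T_1,T_2,\dots$ of size $s$. Then
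$$\sum_k\|a_{T_k}\|\le\frac{\|a\|_1}{\sqrt s}\le\|a_T\|+\frac{\|a_{T^c}\|_1}{\sqrt s}.$$
Expanding $Za_T\cdot Za$ and using (P2) gives $0.9\|a_T\|\le1.05\|Za\|/\sqrt d+0.1\sum_k\|a_{T_k}\|$. Rearranging proves (P3).

**The dual problem.** Let $\mathcal B\subset\mathbb R^n$ be the convex hull of the vectors $\pm(\sigma(w\cdot z_i+b))_{i\le n}$ with $\|w\|^2+b^2/d\le1$. It is compact, and each of its points is realized by a network of norm at most $C$. Fix $a\in\mathbb R^n$ and put $\Phi=\max_{r\in\mathcal B}a\cdot r$. It suffices to prove that
$$\Phi\ge c\sqrt d\,\|a\|/\Lambda^2,$$
since $\mathcal B$ then contains the Euclidean ball of radius $c\sqrt d/\Lambda^2$.

**Step 1: the large coordinates.** Let $T$ hold the $s$ largest coordinates of $a\neq0$, and let $\beta=\|a_T\|$. Apply (P3) to $r=\sqrt d\,a_T/\beta$, obtaining $v$ with $\|v\|\le2$. The function $\sigma(v\cdot z-\tau/8)-\sigma(-v\cdot z-\tau/8)$ vanishes at the points outside $T$. Its inner product with $a$ is at least $\sqrt d\beta-\frac\tau8\sqrt s\beta=\frac78\sqrt d\beta$. Hence
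$$\sqrt d\,\beta\le C\Phi.\tag{1}$$

**Step 2: Fourier sums.** Let $U(\omega)=\sum_ia_ie^{\mathrm i\omega\cdot z_i}$. Write $\omega=\|\omega\|v$ with $v$ a unit vector, and set $\psi(u)=e^{\mathrm i\|\omega\|u}$. The function
$$\psi(-2\tau)+\psi'(-2\tau)\sigma(u+2\tau)-\psi'(2\tau)\sigma(u-2\tau)+\int_{-2\tau}^{2\tau}\psi''(b)\sigma(u-b)\,db$$
equals $\psi$ on $[-2\tau,2\tau]$ and has modulus $1$ elsewhere. Evaluate it at $u=v\cdot z_i$. By the definition of $\Phi$, its inner product with $a$ has modulus at most $C(d^{-1/2}+\|\omega\|+\tau\|\omega\|^2)\Phi$. By (P1), this inner product differs from $U(\omega)$ by at most $2\sqrt s\beta=2\sqrt d\beta/\tau$. Using (1) and $\tau\le\sqrt d$,
$$|U(\omega)|\le C(1+\tau\|\omega\|)^2\,\Phi/\tau.\tag{2}$$

**Step 3: their gradients.** Let $V(\omega)=\sum_ia_iz_ie^{\mathrm i\omega\cdot z_i}$. Fix a smooth compactly supported $\chi$ with $\chi(u)=u$ on $[-2,2]$ and $|\chi(u)|\le|u|$ everywhere. Write $\chi(u)=\int\hat\chi(t)e^{\mathrm itu}dt$. For a unit vector $v$,
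$$\sum_ia_i\,\tau\chi(v\cdot z_i/\tau)\,e^{\mathrm i\omega\cdot z_i}=\tau\int\hat\chi(t)\,U(\omega+tv/\tau)\,dt .$$
By (2) and the rapid decay of $\hat\chi$, the right side has modulus at most $C(1+\tau\|\omega\|)^2\Phi$. By (P1) and Cauchy–Schwarz, the left side differs from $v\cdot V(\omega)$ by at most $2\beta\sqrt{1.1d}$. Using (1) and treating real and imaginary parts separately,
$$\|V(\omega)\|\le C(1+\tau\|\omega\|)^2\,\Phi.\tag{3}$$

**Step 4: a random gradient is large.** Let $m=\lceil2\log n/\log s\rceil$. Since $\log n\le C\Lambda+\log s$, we have $m\le C\Lambda$. Draw $\omega\sim N(0,\frac{4m}dI_D)$. Put $\Gamma_{ij}=z_i\cdot z_j/d$ and $\tilde a_i=a_ie^{-2m\Gamma_{ii}}$. Then
$$\mathbb E\|V(\omega)\|^2=d\sum_{i,j}\tilde a_i\tilde a_j\Gamma_{ij}e^{4m\Gamma_{ij}}=d\sum_{l\ge0}\frac{(4m)^l}{l!}\sum_{i,j}\tilde a_i\tilde a_j\Gamma_{ij}^{\,l+1}.$$
Each inner sum is nonnegative, by the Schur product theorem.

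By (P2), the $s$ largest off-diagonal entries in a row of $\Gamma$ have Euclidean norm at most $0.1$. The remaining ones are therefore at most $0.1/\sqrt s$ in absolute value. For $l\ge m$,
$$\sum_{j\ne i}|\Gamma_{ij}|^{l+1}\le0.1^{l+1}\big(1+ns^{-(l+1)/2}\big)\le2\cdot0.1^{l+1}\le\tfrac12\Gamma_{ii}^{\,l+1}.$$
Diagonal dominance now gives
$$\mathbb E\|V(\omega)\|^2\ge\frac d2\sum_ia_i^2\,\Gamma_{ii}\Pr[{\rm Poisson}(4m\Gamma_{ii})\ge m]\ge cd\|a\|^2,$$
where the last step uses $\Gamma_{ii}\ge0.9$ and Chebyshev's inequality.

On the other hand, $\tau^2\mathbb E\|\omega\|^2=4mD/s\le C\Lambda^2$. So (3) gives $\mathbb E\|V(\omega)\|^2\le C\Lambda^4\Phi^2$. Comparing the two bounds proves the lemma. ∎

### A.4 Proofs of Theorems 1 and 2 and Corollary 1

We work on the events of Lemmas 2 and 3. If at most $4d$ training points have $y_iF(x_i)<1$, then Lemma 2 gives
$$M(F)\le C\Lambda^2(1+\|F\|)^2\,d/n.\tag{4}$$

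**Proof of Theorem 1.** The first bound in (b) follows from (4). For the second, let $R=C(1+\|F\|)$. The definition of $J_n$ gives $A(R)\ge(J_n^2/2-R^2)\,d/n$. Now apply Lemma 1 and (4).

An invariant network has equal errors under the two distributions. Comparing the two bounds in (b) therefore proves the first claim of (a).

For the second claim, fix $R\ge1$ and an invariant $f$, independently of the sample, with $\|f\|\le R$ and $R+\sqrt{n\Pr[yf<1]/d}\le2J_n$. The clipped function $\tilde f=\sigma(f+1)-\sigma(f-1)-1$ has depth $L+1$ and norm at most $CR$. The residuals $y_i-\tilde f(x_i)$ are bounded by $2$. With high probability, at most $2n\Pr[yf<1]+d\le CJ_n^2d$ of them are nonzero. Lemma 3 fits them with norm at most $C\Lambda^2J_n$. ∎

**Proof of Theorem 2.** We will use the identity $dR_*^2=qn\varepsilon_*$. For $1\le R\le R_*$, put
$$F_R=2h_R+g,\qquad T_R=\{i:\ y_ig(x_i)\ne1\text{ and }y_ih_R(x_i)<1\}.$$
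Then $\|F_R\|\le C_1R$ for a constant $C_1$. The margin of $F_R$ is at least $1$ outside $T_R$, and at least $-1$ on $T_R$.

By Constraint 2, each index lies in $T_R$ with probability at most $KqR^{-\alpha}$. Since $d\le qnR^{-\alpha}$, with probability at least $1-e^{-d}$,
$$|T_R|\le CqnR^{-\alpha}.\tag{5}$$

Take $R=R_*$, so that $|T_{R_*}|\le CR_*^2d$. Apply Lemma 3 with $r_i=2y_i$ on $T_{R_*}$ and $r_i=0$ elsewhere. Adding the result to $F_{R_*}$ gives an interpolator $F^\circ$ with
$$\|F^\circ\|\le N_*:=C\Lambda^2R_*.$$
Every max-margin network therefore has norm at most $2N_*$. The theorem follows from the next claim, which we will use again.

**Claim.** *The conclusions of Theorem 2 hold for every $F$ with $\|F\|\le C\Lambda^2R_*$ that has at most $4d$ training margins below $1$.*

By (4), $M(F)\le C\Lambda^6q\varepsilon_*$, which gives (a). Lemma 1 and (E2) give
$${\rm err}_{\rm te}(F)\ge c\Lambda^{-2\alpha}\varepsilon_*-C\Lambda^6q\varepsilon_*,$$
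which gives (b).

For the two-valued feature, $qP_{\rm te}\le P_{\rm tr}$ as measures. Hence $q\,{\rm err}_{\rm te}(F)\le{\rm err}_{\rm tr}(F)$, which supplies the two remaining error bounds in (c). Finally, (E2), Lemma 1 and (4) give
$$c(1+\|F\|)^{-\alpha}\le{\rm err}_{\rm te}(F)+M(F)\le\frac{2M(F)}q\le C\Lambda^2(1+\|F\|)^2\frac d{qn}.$$
Thus $1+\|F\|\gtrsim R_*$. ∎

**Proof of Corollary 1.** With the stated probability, the minority group has at most $3d/(H\Lambda^4)$ points. Use $x_{\rm sp}/B$ and correct these points by Lemma 3. This shows that every max-margin network has $\|F\|\le CH^{-1/2}$.

For large $H$, both $q\le H^{-2}$ and $M(F)$ are small, by (4). So $F(x_{\rm inv},B)\ge1/2$ with probability at least $1/K$. The Gaussian Poincaré inequality bounds the variance of $F(x_{\rm inv},B)$ by $\|F\|^2\le C/H$. Hence $F(x_{\rm inv},B)>0$ except with probability $C/H$. In the same way, $F(x_{\rm inv},-B)<0$ except with probability $C/H$.

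Under $P_{\rm te}$, the feature equals $-yB$ with probability $1-q$. Therefore ${\rm err}_{\rm te}(F)\ge1-q-C/H$. ∎

### A.5 Proof of Theorem 3 on gradient flow

By (5) and the assumption on $D$, we have $|T_{R_*}|\le s$. Apply (P3) with $r_i=2y_i$ on $T_{R_*}$. The affine function $F_{R_*}+v\cdot z$ has margin at least $3/4$ on the sample, and its coefficient vector has norm at most $CR_*$. So some unit vector $u$ satisfies $y_i\,u\cdot\bar x_i\ge\gamma:=c/R_*$ for all $i$.

We now show that the flow attains a constant fraction of this margin. The gradient bound below follows the perceptron argument of Brutzkus et al. (2018). Karhadkar et al. (2024) prove a related approximate-margin result for the hinge loss.

Let $\mathcal E_t$ be the loss, and shift time so that $\mathcal E_0<1$. For almost every $t$, the chain rule for Clarke flows gives $\dot{\mathcal E}=-\|\dot\theta\|^2$ (see Lyu and Li, 2020). Moreover,
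$$\dot w_j=\frac{b_j}n\sum_ie^{-y_iF_\theta(x_i)}\phi'_{ij}\,y_i\bar x_i,$$
where $\phi'_{ij}\in[\kappa,1]$ is a subgradient of $\phi$ at $w_j\cdot\bar x_i$. By homogeneity, each $b_j^2-\|w_j\|^2$ is conserved. Projecting on $u$ gives $\|\dot w_j\|\ge\kappa\gamma|b_j|\mathcal E$, and hence
$$\|\dot\theta\|\ge\kappa\gamma\|b\|\mathcal E.$$

Since $\mathcal E_t\le\mathcal E_0<1$, the largest training margin stays above a positive number. By the conservation law, so does $\|b\|$. Thus $\dot{\mathcal E}\le-\kappa^2\gamma^2\|b\|^2\mathcal E^2$ forces $\mathcal E_t\to0$. Furthermore,
$$\frac d{dt}\log\frac1{\mathcal E}=\frac{\|\dot\theta\|^2}{\mathcal E}\ge\kappa\gamma\|b\|\|\dot b\|\ge\frac{\kappa\gamma}2\frac d{dt}\|b\|^2 .$$
Writing $\phi(u)=\sigma(u)-\kappa\sigma(-u)$, we obtain, as $t\to\infty$,
$$\|F_\theta\|\le2\sum_j|b_j|\|w_j\|\le2\|b\|^2+O(1)\le\frac4{\kappa\gamma}\log\frac1{\mathcal E_t}+O(1).$$
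The smallest margin is at least $\log(1/(n\mathcal E_t))$. So the normalized network is eventually an interpolator of norm at most $5/(\kappa\gamma)\le CR_*$. The Claim in A.4 finishes the proof. ∎

### A.6 Proof of Theorem 4 on statistical skews

With high probability, (5) holds simultaneously for $R=R_*$ and for all powers of two in $[1,R_*]$. Put $\bar R=\min(\rho,R_*)$. Then $\bar R^{-\alpha}$ is within a factor $2$ of $\rho^{-\alpha}+\varepsilon_*$.

**Small budgets: $\rho\le4\Lambda N_*$.** Let $R$ be the largest power of two not exceeding $\min(\rho/(2C_1\Lambda),R_*)$. Then $R\ge1$ and $R\ge c\bar R/\Lambda$. The network $\Lambda F_R$ has norm at most $\rho/2$, and its loss is at most
$$e^{-\Lambda}+(\Lambda+1)|T_R|/n\le C\Lambda^{1+\alpha}q\bar R^{-\alpha}.$$
By $\rho$-optimality and Markov's inequality, the fraction of training margins of $F$ below $1$ obeys the same bound, with a larger $C$. Since $\rho\le C\Lambda^3R_*$, Lemma 2 gives
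$$M(F)\le C\Lambda^{8+\alpha}q\bar R^{-\alpha}.$$
Also $\rho\le C\Lambda^3\bar R$, so Lemma 1 and (E2) give ${\rm err}_{\rm te}(F)\ge c\Lambda^{-3\alpha}\bar R^{-\alpha}-M(F)$. The assumption on $q$ makes the second term at most half the first.

**Large budgets: $\rho>4\Lambda N_*$.** Put $t=\rho/(2N_*)\ge2\Lambda$. Comparing with $tF^\circ$ gives $\hat{\mathcal L}(F)\le2e^{-t}$. A margin below $t/2$ costs at least $e^{-t/2}/2$ in logistic loss. So at most $4ne^{-t/2}\le4d$ training points have such a margin. The network $2F/t$ has norm at most $4N_*$ and the same errors as $F$, so the Claim in A.4 applies.

For the two-valued feature, $qP_{\rm te}\le P_{\rm tr}$ gives the reverse inequalities in both cases. ∎

### A.7 Proof of Theorem 5 on pooled learners

**The tasks.** Let $D=\lceil C_0R_*^2d\rceil$ for a large constant $C_0$. Put $R_0=\sqrt{D/d}$ and $\varepsilon=R_0^{-\alpha}$. Then
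$$\varepsilon\ge c\varepsilon_*,\qquad q\varepsilon n/D\le1/C_0.$$

The input is $(z,r,u_1,u_2)$. The label $y$ is uniform, and $\zeta=R_0z$ is an independent standard Gaussian in $\mathbb R^D$. Independently, $r=0$ with probability $\varepsilon$, and $r=y$ otherwise. Write $u_k=ye_k$ for $k=1,2$, and call a sign a *$q$-coin* if it equals $-1$ with probability $q$. Choose $\delta<1/2$ with $\Pr[|N(0,1)|<\delta]=q$.

A task is indexed by $j\in\{1,2\}$ and a unit vector $w\in\mathbb R^D$.

- The spurious feature is $u_j$, and $e_j$ is an independent $q$-coin.
- The other coordinate $u=u_{3-j}$ belongs to $x_{\rm inv}$. If $r\ne0$, then $e_{3-j}$ is another independent $q$-coin. If $r=0$, then $e_{3-j}=-1$ exactly on the slab $E_w=\{|w\cdot\zeta|<\delta\}$.

Constraints 2 and 3 are immediate. To check the other requirements, let $\Delta(t)=\max(1-|t|,0)$ and $t=w\cdot\zeta$. Define
$$h^\star=3r+(1-\delta)u-\Delta(t+1-u)+\Delta(t+1+u).$$
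This network has norm at most $CR_0$. For $u=\pm1$ it equals $3r+u\,b(t)$, where $b(t)=1-\delta-\Delta(t)+\Delta(t+2)$. The function $b$ equals $|t|-\delta$ on $[-1,1]$ and lies in $[1/2,2]$ elsewhere. So $yh^\star\ge1$ when $r\ne0$, and $yh^\star=|b(t)|$ when $r=0$. This proves Constraint 1.

For (E1), take $h_R=r$ when $R\le R_0$. Its margin is below $1$ with probability $\varepsilon\le R^{-\alpha}$. When $R>R_0$, take $h_R=(R/R_0)h^\star$. Its margin is below $1$ with probability at most $C\varepsilon R_0/R\le CR^{-\alpha}$, because $\alpha\le1$.

**The two cases cannot be told apart.** We use the standard second-moment method for a hidden direction. Let $Q_j$ be the law of the sample under task $(j,w)$, averaged over uniform $w$. Let $Q_0$ be its law when $e_1$ and $e_2$ are always independent $q$-coins.

The variables $(y,r,e_1,e_2)$ have the same joint law under all three distributions, so we condition on their values in the sample. Among the samples with $r=0$, let $k$ have $e_{3-j}=-1$ and let $k'$ have $e_{3-j}=1$. In task $(j,w)$, their vectors $\zeta$ are Gaussians conditioned on $E_w$ and on $E_w^c$, respectively. The conditional $\chi^2$-divergence of $Q_j$ from $Q_0$ therefore satisfies
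$$1+\chi^2=\mathbb E_{w,w'}\left[\Big(\frac{\Pr[E_w\cap E_{w'}]}{q^2}\Big)^{k}\Big(\frac{\Pr[E_w^c\cap E_{w'}^c]}{(1-q)^2}\Big)^{k'}\right],$$
where $w,w'$ are independent and uniform.

Let $\lambda=w\cdot w'$. Given $w\cdot\zeta$, the variable $w'\cdot\zeta$ is Gaussian with variance $1-\lambda^2$. It lies in $(-\delta,\delta)$ with probability at most $q/\sqrt{1-\lambda^2}$. So the first ratio is at most $(1-\lambda^2)^{-1/2}$.

The indicator of $(-\delta,\delta)$ is even, so its Hermite expansion has no linear term. The covariance of the two slab indicators is thus at most $\lambda^2q(1-q)$. So the second ratio is at most $1+2q\lambda^2\le(1-\lambda^2)^{-2q}$. Hence
$$1+\chi^2\le\mathbb E(1-\lambda^2)^{-m},\qquad m=k/2+2qk' .$$

The density of $\lambda$ is at most $C\sqrt D(1-\lambda^2)^{(D-3)/2}$, which gives $\mathbb E(1-\lambda^2)^{-D/8}\le C$. By Jensen's inequality, $\chi^2\le Cm/D$ whenever $m\le D/8$. The conditional total variation distance is therefore at most $C\sqrt{m/D}$ for every $m$. Since $\mathbb Em\le3q\varepsilon n$, a large enough $C_0$ gives
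$${\rm TV}(Q_j,Q_0)\le C\sqrt{q\varepsilon n/D}\le1/8,\qquad j=1,2.$$

**The two cases demand opposite predictions.** For a classifier $f$ with values $\pm1$, let $p(f)$ be the probability that $f(z,0,u,-u)=u$, where $u$ is a uniform sign independent of $z$.

In the test distribution of task $(j,w)$, the event $\{r=0,\ u_j=-y\}$ has probability $\varepsilon(1-q)$. On this event the other coordinate equals $y$, except on the slab, which has probability $q$. The OoD error is therefore at least
$$\varepsilon(1-q)\,\big(p(f)-q\big)\ \text{ if }j=1,\qquad \varepsilon(1-q)\,\big(1-p(f)-q\big)\ \text{ if }j=2.$$

Let $f$ be the learner's output. Under $Q_0$, one of $\mathbb E\,p(f)$ and $1-\mathbb E\,p(f)$ is at least $1/2$. For the corresponding $j$, the expected OoD error, averaged over $w$, is at least
$$\varepsilon\cdot\tfrac78\cdot\big(\tfrac12-\tfrac18-\tfrac18\big)\ge\varepsilon/5 .$$
Some $w$ attains this bound. ∎
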